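# Epistemic Uncertainty and Excess Risk in Variational Inference without a Correct Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior variance and conditional mutual information are the usual measures of epistemic uncertainty (EU) in variational inference (VI). Futami (2025) bounded both by excess risk. Those bounds give convergence only for well-specified models, at rates $N^{-1/2}$ and $N^{-1/4}$ up to logarithms. We remove this restriction. Simultaneously for all approximate posteriors, we bound both metrics by the product of an empirical excess risk and a generalization gap. The model may be arbitrarily wrong, and the risk may have any set of minimizers. A mild condition on the label noise replaces well-specification, and for binary classification no such condition is needed. For mean-field VI with $d$ parameters, both metrics are then of order $d^{3/2}/\sqrt N$ up to logarithms. We prove matching lower bounds. In the worst case, the EU of mean-field VI vanishes only when $N\gg d^3$, whereas $N\gg d$ suffices for the exact posterior.

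## 1 INTRODUCTION

Active learning, exploration and the detection of distribution shift all rely on a measure of what a model has not yet learned. Bayesian methods read this epistemic uncertainty (EU) from the spread of the posterior, which in practice is computed by variational inference (VI). A basic question is whether this spread disappears as the sample size $N$ grows, and how quickly.

Futami (2025) answered this question for correct models by comparing the standard EU metrics with the excess risk. For the squared loss, that result assumes that the model contains the regression function. For the log loss, the bound contains the divergence from the data distribution to the model, which does not decrease with $N$. This obstacle is real. In a misspecified model, very different predictors can all be optimal, so a posterior can have zero excess risk and large EU.

Our first contribution is to show that an *empirical* excess risk controls EU even in this situation (Theorem 1). Sampling noise breaks the ties among optimal predictors, and a posterior that nearly minimizes the VI objective must follow the outcome. This yields bounds on the posterior variance and the mutual information that require no correct model (Theorems 2 and 3, Corollary 1).

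We then apply these bounds to VI (Corollary 2) and obtain the rate $N^{-1/2}$, up to logarithms, for both metrics. For the mutual information, this rate under misspecification is the square of the rate that Futami (2025) obtains for a correct model.

Finally, we show that the dependence on the sample size, the model size, the quality of the approximation and the confidence level is optimal (Theorem 4).

## 2 PRELIMINARIES

The letters $C,c>0$ denote universal constants that may change from line to line. We write $t_\pm=\max\{\pm t,0\}$.

### 2.1 Variational Inference and Excess Risk

The training data $\mathbf Z^N=(Z_1,\dots,Z_N)$, with $Z_i=(X_i,Y_i)$, are i.i.d. from an arbitrary distribution $\nu$. The loss $\ell_\theta(z)$ is either $(y-m_\theta(x))^2$ or $-\ln p(y|x,\theta)$. In the second case, the densities are positive with respect to a common measure. We define the risk, the cumulative training loss and the generalization gap by
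$$R(\theta)=\mathbb E_\nu\ell_\theta(Z),\qquad S(\theta)=\sum_{i=1}^N\ell_\theta(Z_i),\qquad g(\theta)=R(\theta)-\frac{S(\theta)}N .$$
If $\theta^*$ minimizes $R$, the excess risk of a posterior $q$ is $\mathrm{ER}(q)=\mathbb E_qR-R(\theta^*)$.

Let $\Pi$ be a prior. We assume that the loss is jointly measurable and bounded below, that $R$ is finite and $\Pi$-integrable, and that suprema and infima over $\theta$ are measurable. Given $\lambda>0$ and a family $\mathcal Q$, VI returns
$$\hat q\in\operatorname*{argmin}_{q\in\mathcal Q}\ \frac{\mathbb E_qS}{N}+\frac{\mathrm{KL}(q\|\Pi)}{\lambda}.\tag{1}$$
Put $\beta=\lambda/N$. Then $\hat q$ minimizes $\mathrm{KL}(q\|\Pi_\beta)$, where $\Pi_\beta\propto e^{-\beta S}\Pi$ is the Gibbs posterior. Standard VI has $\beta=1$.

### 2.2 Epistemic Uncertainty Metrics

Let $p^q(\cdot|x)=\mathbb E_qp(\cdot|x,\theta)$. For fixed training data, the two metrics averaged over the test input are
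$$\mathrm{BER}^{(2)}(q)=\mathbb E_X\mathrm{Var}_{\theta\sim q}[m_\theta(X)],\qquad \mathrm{BER}^{\log}(q)=\mathbb E_X\mathbb E_q\mathrm{KL}\big(p(\cdot|X,\theta)\,\|\,p^q(\cdot|X)\big).$$
Futami (2025) identifies them as *Bayesian excess risks* (BER). Theorem 2 of that paper gives $\mathrm{BER}^{(2)}\le\mathrm{ER}$ when $\mathbb E[Y|x]=m_{\theta^*}(x)$. For a $\sigma^2$-sub-Gaussian log loss, its Theorem 3 gives
$$\mathrm{BER}^{\log}(q)\le2\sqrt{\sigma^2\big(\mathrm{Mis}+\mathrm{ER}(q)\big)},\qquad \mathrm{Mis}:=\mathbb E_X\mathrm{KL}\big(\nu(\cdot|X)\,\|\,p(\cdot|X,\theta^*)\big).\tag{2}$$

## 3 EPISTEMIC UNCERTAINTY UNDER MISSPECIFICATION

Section 3.1 bounds the disagreement among the losses of posterior samples. Section 3.2 turns this into bounds on the EU metrics, and Section 3.3 treats VI. The proofs are in Appendices A to C.

### 3.1 Inference Gap and Loss Disagreement

**Definition 1.** The *inference gap* of $q$ is
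$$\Delta_\beta(q)=\frac{1+\mathrm{KL}(q\|\Pi_\beta)}{\beta}\quad(0<\beta<\infty),\qquad \Delta_\infty(q)=\mathbb E_qS-\inf_\theta S(\theta).$$
For $B>0$, $u=\ell_\theta-\ell_{\theta'}$ and independent $Z,Z'\sim\nu$, put
$$\rho_B^2(\theta,\theta')=\mathbb E\min\{(u(Z)-u(Z'))^2,B^2\}.$$
The *loss disagreement* of $q$ is $V_B(q)=\mathbb E_{q\otimes q}\,\rho_B^2(\theta,\theta')$.

Thus $\Delta_\infty/N$ is the excess risk of $q$ on the training data. Up to the term $1/\lambda$, $\Delta_\beta/N$ is the excess of objective (1) over its unconstrained minimum. Neither quantity involves $\nu$ or $\theta^*$.

We measure generalization by
$$U_N=\mathbb E\sup_\theta|g(\theta)|,\qquad G_\beta=\mathbb E\big(\mathbb E_{\Pi_\beta}g\big)_+\le U_N,\qquad G_\infty:=U_N .$$

**Theorem 1.** *Let $\nu$ be arbitrary, $\beta\in(0,\infty]$ and $\delta\in(0,1)$.*

*(a) With probability at least $1-\delta$, for all $q$ and all $B>0$,*
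$$V_B(q)\le\Psi_B(q):=C\,\big(B+\Delta_\beta(q)\big)\Big(\frac{U_N}{\delta}+\frac B{\sqrt N}\Big).\tag{3}$$

*(b) With probability at least $1-\delta$, for all $q$, $B>0$ and $\eta\ge0$,*
$$V_B(q)\le C\,\big(B+\Delta_\beta(q)\big)\Big(\frac{G_\beta}{\delta}+\eta+\frac B{\sqrt N}\Big)+2B^2q(g>\eta).\tag{4}$$

*(c) Let $\mathbf Z^N\mapsto q$ be any algorithm with finite expected test and training losses. Put $\mathrm{gen}=\mathbb E\,\mathbb E_qg$ and $\bar\Delta=\mathbb E\Delta_\beta(q)$. Then*
$$\mathbb EV_B(q)\le CB\sqrt{(B+\bar\Delta)\Big(\mathrm{gen}_++\frac{B+\bar\Delta}{N}\Big)}.\tag{5}$$

The idea is as follows. Suppose that two nearly optimal parameters have different loss functions. Resampling $k$ training points separates their training losses by about $\sqrt k$. The optimal value does not fall on average, because the law of the data is unchanged. The average of the two losses must therefore rise by about $\sqrt k$. But it rises by at most $k$ times the generalization gap.

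Parts (b) and (c) need no uniform convergence. Since $\mathrm{gen}=\mathbb E\,\mathrm{ER}(q)+\big(R(\theta^*)-\mathbb E\,\mathbb E_qS/N\big)$, Eq. (5) has the shape of Eq. (2), with the amount of overfitting in place of $\mathrm{Mis}$.

Part (a) also gives a bound in expectation. Suppose that $\Delta_\beta(q)\le t$ always, and put $\psi=C(B+t)(U_N+B/\sqrt N)$. Integrating $\mathbb P(V_B>s)\le\psi/s$ over $s\le B^2$ gives
$$\mathbb EV_B(q)\le\psi\big(1+(\ln(B^2/\psi))_+\big).\tag{6}$$

### 3.2 Relationships between EU Metrics and the Inference Gap

#### 3.2.1 The Squared Loss

**Theorem 2.** *Assume that $|m_\theta(x)-m_{\theta'}(x)|\le D$ for all $x,\theta,\theta'$, and set $B=2D^2$. Let $s^2(x)=\mathbb E\min\{(Y-Y')^2,D^2\}$ for independent $Y,Y'\sim\nu(\cdot|x)$. For all $q$ and $\gamma>0$,*
$$\mathrm{BER}^{(2)}(q)\le\frac\gamma2V_B(q)+\frac{D^2}4\,\nu\big(s^2(X)<1/\gamma\big).\tag{7}$$
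*In particular, if $s^2(X)\ge s_0^2>0$ almost surely, then with probability at least $1-\delta$, every $q$ satisfies $\mathrm{BER}^{(2)}(q)\le\Psi_B(q)/(2s_0^2)$.*

The regression function is unrestricted. The last term of Eq. (7) tends to zero as $\gamma\to\infty$ whenever $Y$ is conditionally non-degenerate given $X$.

The theorem also covers a Gaussian likelihood with fixed variance $v^2$. Its log loss is affine in the squared loss, and $\mathrm{BER}^{\log}\le\mathrm{BER}^{(2)}/(2v^2)$ (Futami, 2025, Lemma 5).

#### 3.2.2 The Log Loss

Define
$$e_\gamma(q)=\mathbb E_q\mathbb E_X\sup_A\big[p(A|X,\theta)-\gamma\,\nu(A|X)\big],$$
$$\tau(B)=\sup_{x,\theta,\theta'}\mathbb E_{Y\sim p(\cdot|x,\theta)}\Big(\Big|\ln\frac{p(Y|x,\theta')}{p(Y|x,\theta)}\Big|-\frac B2\Big)_+ .$$
The first quantity is the mass that the model puts on labels that $\nu$ almost never produces. The second is a tail term of the model alone.

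**Theorem 3.** *For all $q$, $\gamma\ge1$ and $B\ge4$,*
$$\mathrm{BER}^{\log}(q)\le\gamma V_B(q)+B^2e_\gamma(q)+2\tau(B).$$
*Hence, with probability at least $1-\delta$, for all such $q,\gamma,B$,*
$$\mathrm{BER}^{\log}(q)\le C\gamma\big(B+\Delta_\beta(q)\big)\Big(\frac{U_N}{\delta}+\frac B{\sqrt N}\Big)+B^2e_\gamma(q)+2\tau(B).\tag{8}$$

The next lemma compares the two remainders with Eq. (2).

**Lemma 1.**

*(i) If $\gamma\ge2$, then $e_\gamma(q)\le2(\mathrm{Mis}+\mathrm{ER}(q))$.*

*(ii) If $p(\cdot|x,\theta)\le\gamma\nu(\cdot|x)$ always, then $e_\gamma(q)=0$. For finitely many labels, $e_\gamma(q)\le\nu(\min_y\nu(y|X)<1/\gamma)$.*

*(iii) If the loss lies in $[0,b]$, then $\tau(B)=0$ for $B\ge2b$. If each centered $\ln p(Y|x,\theta')$ is $\sigma^2$-sub-Gaussian under each $p(\cdot|x,\theta)$, then $\tau(B)\le6\sigma/N$ for $B=4+4\sigma^2+6\sigma\sqrt{\ln N}$.*

So $e_\gamma$ is at most twice the quantity $\mathrm{Mis}+\mathrm{ER}$ in Eq. (2), and it can be zero however large $\mathrm{Mis}$ is. For two labels, the remainder can be dropped altogether.

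**Corollary 1.** *Consider binary labels with $p(y|x,\theta)\ge e^{-b}$. For every $\nu$, with probability at least $1-\delta$, every $q$ satisfies*
$$\mathrm{BER}^{\log}(q)\le Ce^b\big(b+\Delta_\infty(q)\big)\Big(\frac{U_N}\delta+\frac b{\sqrt N}\Big).$$

### 3.3 Convergence of EU Metrics in VI

Part (b) below uses the Lipschitz, sub-Gaussian setting in which Futami (2025, Appendix C) derives rates.

**Corollary 2.** *Let $\hat q$ solve (1), and let $\nu$ be arbitrary.*

*(a) Let $\Pi$ be uniform on $\{\pm1\}^d$, let the loss lie in $[0,b]$, and let $\mathcal Q$ contain all point masses. With probability at least $1-\delta$,*
$$V_B(\hat q)\le\frac C{\sqrt N}\Big(B+\frac d\beta\Big)\Big(B+\frac{b\sqrt d}\delta\Big).$$

*(b) Let $\Pi=\mathcal N(0,I_d)$ on $\mathbb R^d$, and let $\mathcal Q$ contain all isotropic Gaussians. Assume that the loss is $L$-Lipschitz in $\theta$ and that each $\ell_\theta(Z)-R(\theta)$ is $\sigma_\nu^2$-sub-Gaussian under $\nu$. If $\beta\le1$ and $N\ge\max\{2,d,L\}$, then with probability at least $1-\delta$,*
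$$V_B(\hat q)\le\frac C{\sqrt N}\Big(B+\frac{d\ln N}\beta\Big)\Big(B+\frac{(1+\sigma_\nu)\sqrt{d\ln N}}\delta\Big).$$

Consider standard VI in setting (b). For the squared loss, assume the bounded range and the noise floor of Theorem 2. For the log loss, assume $e_\gamma=0$ for a fixed $\gamma$, together with either condition in Lemma 1(iii). Then the corresponding metric satisfies
$$\mathrm{BER}(\hat q)=O_{\mathbb P}\Big(\frac{(d\ln N)^{3/2}}{\sqrt N}\Big).\tag{9}$$
In the same setting, the analysis based on Eq. (2) gives $O((\ln N/N)^{1/4})$ if $\mathrm{Mis}=0$, and no convergence otherwise.

## 4 DISCUSSION WITH EXISTING WORK

The closest works are Futami (2025) and its precursor, Futami et al. (2022). They introduced BER, building on the minimum excess risk of Xu & Raginsky (2022). All three assume a correct model, or a correct regression function, to obtain convergence.

Under misspecification, posteriors concentrate near the set of risk minimizers (Berk, 1966; Kleijn & van der Vaart, 2006). This leaves open their spread within that set. Oracle inequalities for VI retain the approximation error (Alquier & Ridgway, 2020; Khribch & Alquier, 2024). Wang & Blei (2019) require a unique, locally regular optimum. Nguyen et al. (2026) show that a bounded KL gap preserves consistency when the exact posterior converges to a fixed point mass. Our setting includes posteriors that have no such limit.

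The effect of ties is known asymptotically for *exact* posteriors. Bayesian model selection is overconfident among equally wrong models (Yang & Zhu, 2018; Huggins & Miller, 2023), and Nagayasu & Watanabe (2020) analyze the free energy when the optimal distribution is not unique. The quantity $V_B$ is a centered, truncated version of the functional variance, which Watanabe (2010) relates to the generalization gap of the exact posterior.

The idea that sampling noise isolates empirical minimizers appears in Caponnetto & Rakhlin (2006), who treat Donsker classes. Kur et al. (2023) treat convex least squares. Those results concern sets of almost-minimizers, and a posterior with a small KL gap need not be supported on such a set. Studying near-optimal states by resampling the randomness is a theme of Chatterjee (2014). To our knowledge, the EU bounds above and their matching lower bounds are new.

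## 5 LOWER BOUNDS

In the following problems, $Y$ is a fair sign independent of $X$, $|m_\theta|\le1/2$, and $p(y|x,\theta)=(1+ym_\theta(x))/2$. The remainders in Eqs. (7) and (8) then vanish for $\gamma=2$. Each statement holds for both losses, with BER denoting the corresponding metric. The proof is in Appendix D.

**Theorem 4.** *In (a) and (b), let $n$ be an integer with $10\le n\le N$.*

*(a) There is a problem with $U_N\le C\sqrt{n/N}$ and the following property. For all $t\ge1$ and $\beta\in\{1,\infty\}$, some algorithm always satisfies $\Delta_\beta(q)\le3t$, and for all $\delta\le1/8$,*
$$\mathbb P\Big(\mathrm{BER}(q)\ge c\min\Big\{1,\frac t\delta\sqrt{\frac nN}\Big\}\Big)\ge\delta .$$

*(b) There is a problem on $\{\pm1\}^d$, with $d=18n$ and the uniform prior, in which standard VI over all product distributions satisfies*
$$\mathbb P\big(\mathrm{BER}(\hat q)\ge1/32\big)\ge c\min\{1,d^{3/2}/\sqrt N\}.$$

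*(c) There is a fixed smooth problem on $\mathbb R$, with $\Pi=\mathcal N(0,1)$, in which Gaussian VI satisfies $\mathrm{BER}(\hat q)\ge c/(1+\beta\sqrt N)$ with probability at least $1/2$, for all $N$ and $\beta\in(0,\infty)$.*

Part (a) matches Eqs. (7) and (8) up to constants. Integrating over $\delta$ shows that the logarithm in Eq. (6) is also needed.

Part (b) matches Corollary 2(a). In that problem the exact posterior has $\Delta_1=1$, so its EU is $O_{\mathbb P}(\sqrt{d/N})$. Mean-field VI can therefore report far more EU than the posterior it approximates.

Part (c) shows that the exponent of $N$ in Eq. (9) is exact, and that EU need not vanish unless $\lambda\gg\sqrt N$. In all three problems $R$ is constant, so every posterior has zero excess risk.

**Remark 1.** Some condition on the noise is necessary. Take two parameters and the uniform prior. For the squared loss, let $Y\equiv0$ and $m_\pm\equiv\pm1$. For the log loss, let $p_\pm=(\frac12,\frac14\pm\frac18,\frac14\mp\frac18)$, and let $\nu$ produce only the first label. In both cases $U_N=0$ and the exact posterior equals the prior, so EU never decreases.

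## 6 CONCLUSION AND LIMITATION

We bounded the two standard EU metrics without assuming a correct model, and showed that the bounds are optimal in the worst case. One consequence is that small EU is no evidence that the model is right.

Our bounds are averaged over the test input, whereas those of Futami (2025) hold at each input. Some averaging is unavoidable, because the data cannot separate parameters that differ only outside the support of $\nu(X)$. Our bounds are informative only when the inference gap times the generalization gap is small. They do not recover the faster rates possible at a unique regular optimum. The dependence on $d$ is shown to be optimal for binary weights, and its optimality for Gaussian families is not proved here.

# Supplementary Materials

## A Proof of Theorem 1

We use the Markov chain on datasets that, at each step, replaces a uniformly chosen coordinate by a fresh draw from $\nu$. Its transition operator $P$ preserves $\nu^N$. We write $\mathbb E_{\mathbf z}$ for expectation over the chain started at $\mathbf z$. Define the free energy
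$$F=-\frac1\beta\ln\int e^{-\beta S}d\Pi\quad(\beta<\infty),\qquad F=\inf_\theta S(\theta)\quad(\beta=\infty).$$
It is integrable, since it is bounded below and is at most $\mathbb E_\Pi S$. Let $S_k$ and $F_k$ be the values of $S$ and $F$ after $k$ steps. Each coordinate is left untouched with probability $(1-1/N)^k$, so
$$\mathbb E_{\mathbf z}S_k(\theta)=S(\theta)+\kappa_k\,g(\theta),\qquad \kappa_k:=N\big(1-(1-1/N)^k\big)\le k.\tag{10}$$
For $k\le N$, we also have $\kappa_k\ge k-k(k-1)/(2N)\ge k/2$. We set $1/\beta=0$ when $\beta=\infty$.

### A.1 The free energy cannot fall quickly

**Lemma 2.** *With probability at least $1-\delta$, $F-P^kF\le kG_\beta/\delta$ for all $k\ge1$.*

*Proof.* Put $f=F-PF$, so that $\mathbb Ef=0$. For $\beta<\infty$, Jensen's inequality gives
$$F_1-F=-\frac1\beta\ln\mathbb E_{\Pi_\beta}e^{-\beta(S_1-S)}\le\mathbb E_{\Pi_\beta}(S_1-S).$$
The right-hand side is integrable for almost every $\mathbf z$, because $d\Pi_\beta/d\Pi$ is bounded. By Eq. (10), $-f\le\mathbb E_{\Pi_\beta}g$. For $\beta=\infty$, we have $PF\le S(\theta)+g(\theta)$ for every $\theta$, so $-f\le\sup|g|$. In both cases, $\mathbb Ef_+=\mathbb Ef_-\le G_\beta$.

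Hopf's maximal ergodic theorem (Garsia, 1965) states that if $P$ is a positive contraction of $L^1$ and $\varphi\in L^1$, then the integral of $\varphi$ over $\{\sup_{k\ge1}\sum_{j<k}P^j\varphi>0\}$ is nonnegative. Apply it to $\varphi=f-t$ with $t>0$. Since $\sum_{j<k}P^jf=F-P^kF$, we get
$$t\,\mathbb P\big(\exists k:\ F-P^kF>kt\big)\le\mathbb Ef_+\le G_\beta .$$
Let $t\downarrow G_\beta/\delta$. ∎

### A.2 Resampling separates different losses

**Lemma 3.** *For all $\mathbf z,\theta,\theta'$, all $t\in\mathbb R$ and $1\le k\le N$,*
$$\sqrt k\,\rho_B(\theta,\theta')\le7\,\mathbb E_{\mathbf z}|S_k(\theta)-S_k(\theta')+t|+B .$$

*Proof.* Let $A$ be the expectation on the right, and put $v=\rho_B^2(\theta,\theta')$. We may assume $v>0$. Condition on the selected coordinates, and let $n\le k$ be the number of distinct ones. The variable inside the absolute value is then a constant plus $n$ independent copies of $u(Z)$.

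Subtracting an independent copy shows that its conditional mean absolute value is at least $\frac12\mathbb E|\sum_{i\le n}\xi_i|$, where the $\xi_i$ are independent copies of $u(Z)-u(Z')$. By symmetry, this sum has the law of $\sum_i\varepsilon_i|\xi_i|$ with independent fair signs $\varepsilon_i$. The function $\mathbb E_\varepsilon|\sum_i\varepsilon_ia_i|$ is even and convex in each $a_i$, and hence nondecreasing in $|a_i|$. So $\mathbb E|\sum_i\xi_i|\ge\mathbb E|T|$, where $T=\sum_i\varepsilon_i\min\{|\xi_i|,B\}$.

We have $\mathbb ET^2=nv$ and $\mathbb ET^4\le nB^2v+3n^2v^2$. As in Littlewood's proof of Khintchine's inequality, Hölder's inequality gives
$$\mathbb E|T|\ge\frac{(\mathbb ET^2)^{3/2}}{(\mathbb ET^4)^{1/2}}\ge\frac{nv}{\sqrt{B^2+3kv}} .$$
Since $\mathbb En=\kappa_k\ge k/2$, it follows that
$$kv\le4A\sqrt{B^2+3kv}\le4AB+\frac{kv}2+24A^2 .$$
Hence $kv\le48A^2+8AB\le(7A+B)^2$. ∎

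### A.3 Proof of (b) and (a)

Fix $\mathbf z$ in the event of Lemma 2, and fix $q,B,\eta$. We may assume that $G_\beta$ and $\Delta=\Delta_\beta(q)$ are finite. The distribution $q$ stays fixed while the chain runs. Put
$$a=\frac{G_\beta}\delta+\eta+\frac B{\sqrt N},\qquad r_k(\theta)=S_k(\theta)-F_k+\frac1\beta\ln\frac{dq}{d\Pi}(\theta),$$
where the last term is omitted if $\beta=\infty$. Call $\theta$ *good* if $g(\theta)\le\eta$. By Eq. (10),
$$\mathbb E_{\mathbf z}r_k(\theta)=r_0(\theta)+\kappa_kg(\theta)+F-P^kF.\tag{11}$$
For good $\theta$, this is at most $r_0(\theta)+ka$.

**Step 1: controlling $|r_k|$.** Let $k_0=\max\{1,\lceil1/(\beta a)\rceil\}$ and $k_j=2^jk_0$. We construct $h\ge0$ with $\mathbb E_qh\le3\Delta$ such that
$$\mathbb E_{\mathbf z}|r_{k_j}(\theta)|\le h(\theta)+3k_ja\qquad\text{for all }j\ge0\text{ and }q\text{-almost all good }\theta.\tag{12}$$
If $\beta=\infty$, then $r_k\ge0$, and $h=r_0$ works.

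If $\beta<\infty$, then $\beta r_k$ is the log density of $q$ with respect to the Gibbs posterior of the dataset at step $k$. Therefore $w_k(\theta):=\mathbb E_{\mathbf z}e^{-\beta r_k(\theta)}$ satisfies $\mathbb E_qw_k\le1$. The inequality $t_-\le\ln(1+e^{-t})$ and Jensen's inequality give
$$\mathbb E_{\mathbf z}(r_k(\theta))_-\le\frac{\ln(1+w_k(\theta))}\beta,\qquad \mathbb E_q\mathbb E_{\mathbf z}(r_k)_-\le\frac{\ln2}\beta.\tag{13}$$
Put $w=\sum_{j\ge0}2^{-j-1}w_{k_j}$, so that $\mathbb E_qw\le1$. Since $(j+1)\ln2\le2^j\le\beta k_ja$,
$$\ln(1+w_{k_j})\le\ln(1+w)+\beta k_ja .$$
Using $|r|=r+2r_-$, we obtain Eq. (12) with $h=(r_0)_++2\beta^{-1}\ln(1+w)$. By Eq. (13) with $k=0$,
$$\mathbb E_qh\le\frac{\mathrm{KL}(q\|\Pi_\beta)+3\ln2}{\beta}\le3\Delta.$$

**Step 2: choosing the number of steps for each pair.** For good $\theta,\theta'$, put $H=h(\theta)+h(\theta')+B+1/\beta$. The difference $r_k(\theta)-r_k(\theta')$ equals $S_k(\theta)-S_k(\theta')$ plus a constant. Lemma 3 and Eq. (12) therefore give
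$$\rho_B(\theta,\theta')\le\frac{7H}{\sqrt{k_j}}+42a\sqrt{k_j}\qquad\text{whenever }k_j\le N.\tag{14}$$

We claim that $\rho_B^2\le52^2Ha$. This is immediate if $Ha\ge B^2$. Otherwise $a<B$, because $H\ge B$, and so
$$k_0\le\frac1{\beta a}+1\le\frac Ha<\frac{B^2}{a^2}\le N .$$
Thus some $k_j\le N$ lies in $(H/(2a),H/a]$. For this $k_j$, Eq. (14) gives $\rho_B\le(7\sqrt2+42)\sqrt{Ha}$, which proves the claim.

**Step 3: averaging.** We have $\mathbb E_{q\otimes q}H\le7(B+\Delta)$. Pairs that are not both good have probability at most $2q(g>\eta)$, and they satisfy $\rho_B^2\le B^2$. This proves (b).

For (a), apply (b) with $\delta/2$ and $\eta=\sup|g|$. By Markov's inequality, $\eta\le2U_N/\delta$ with probability at least $1-\delta/2$. ∎

### A.4 Proof of (c)

Assume $\bar\Delta<\infty$. Average Eq. (11) over $q$ and $\mathbf Z^N$, and use $\mathbb E(F-P^kF)=0$. Together with Eq. (13), or with $r_k\ge0$ if $\beta=\infty$, this gives $\mathbb E|r_k|\le2\bar\Delta+k\,\mathrm{gen}_+$.

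Put $H=B+\bar\Delta$ and $a=\mathrm{gen}_++H/N$. By Lemma 3,
$$\mathbb E\rho_B\le\frac{28H}{\sqrt k}+14a\sqrt k\qquad(1\le k\le N).$$
If $a\le H$, take $k=\lfloor H/a\rfloor\le N$ to get $\mathbb E\rho_B\le54\sqrt{Ha}$. If $a>H$, the same bound follows from $\rho_B\le B$. Finally, $\rho_B^2\le B\rho_B$. ∎

## B Proofs for Section 3.2

Let $\phi(t)=\min\{t^2,B^2\}$. It satisfies $\phi(s+t)\le2\phi(s)+2\phi(t)$. Hence, if $Y,Y'$ have the same law and $Z''\sim\nu$ is independent of them,
$$\mathbb E\phi\big(u(x,Y)-u(x,Y')\big)\le4\,\mathbb E\phi\big(u(x,Y)-u(Z'')\big).\tag{15}$$

### B.1 Proof of Theorem 2

Put $\mu(x)=m_\theta(x)-m_{\theta'}(x)$. Then $u(x,y)-u(x,y')=-2\mu(x)(y-y')$. Since $|\mu|\le D$ and $B=2D^2$,
$$\phi\big(u(x,y)-u(x,y')\big)\ge4\mu(x)^2\min\{(y-y')^2,D^2\}.$$
Apply Eq. (15) with independent $Y,Y'\sim\nu(\cdot|x)$, and average over $x$. This gives $\mathbb E[s^2(X)\mu(X)^2]\le\rho_B^2(\theta,\theta')$. Averaging over $\theta,\theta'$ yields
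$$\mathbb E_X\big[s^2(X)\,\mathrm{Var}_q\,m_\theta(X)\big]\le V_B(q)/2.$$
This handles the set $\{s^2\ge1/\gamma\}$. On its complement, the variance is at most $D^2/4$. ∎

### B.2 Proof of Theorem 3

Assume $\tau(B)<\infty$. Fix $x,\theta,\theta'$, and write $p,p'$ for the two densities, so that $u=\ln(p'/p)$. Let $J=\mathrm{KL}(p\|p')+\mathrm{KL}(p'\|p)$. By convexity of KL in its second argument,
$$\mathrm{BER}^{\log}(q)\le\tfrac12\,\mathbb E_X\mathbb E_{q\otimes q}J.\tag{16}$$

Put $\bar p=(p+p')/2$ and $T=\tanh(u/2)=(p'-p)/(p'+p)$. Then $\mathbb E_{\bar p}T=0$ and $J=2\mathbb E_{\bar p}[Tu]$. For independent $Y,Y'\sim\bar p$ and $\zeta=u(x,Y)-u(x,Y')$, it follows that
$$J=\mathbb E\big[(T(Y)-T(Y'))\zeta\big]\le\mathbb E\min\{\zeta^2/2,\,2|\zeta|\}\le\tfrac12\mathbb E\phi(\zeta)+2\,\mathbb E(|\zeta|-B)_+ .$$
The last step uses $B\ge4$. The final term is at most $4\tau(B)$, because
$$(|\zeta|-B)_+\le(|u(x,Y)|-B/2)_++(|u(x,Y')|-B/2)_+.$$

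By Eq. (15), $\frac12\mathbb E\phi(\zeta)\le\mathbb E_p\chi+\mathbb E_{p'}\chi$, where $\chi(y)=\mathbb E\phi(u(x,y)-u(Z''))\in[0,B^2]$. Integrating over the level sets of $\chi$ gives
$$\mathbb E_p\chi\le\gamma\,\mathbb E_{\nu(\cdot|x)}\chi+B^2\sup_A[p(A)-\gamma\nu(A|x)],$$
and likewise for $p'$. Averaging over $x,\theta,\theta'$, we find $\mathbb EJ\le2\gamma V_B(q)+2B^2e_\gamma(q)+4\tau(B)$. Now use Eq. (16) and Theorem 1(a). ∎

### B.3 Proof of Lemma 1

(i) The Donsker–Varadhan inequality with the test function $-(\ln2)1_A$ gives
$$\mathrm{KL}(\nu\|p)\ge-\nu(A)\ln2-\ln\big(1-p(A)/2\big)\ge\tfrac12\big(p(A)-2\nu(A)\big).$$
The average of the left-hand side over $x$ and $\theta$ is $\mathrm{Mis}+\mathrm{ER}(q)$.

(ii) The supremum in $e_\gamma$ is at most one, and it is zero wherever $p\le\gamma\nu$.

(iii) The bounded case is immediate. In the sub-Gaussian case, $u-\mathbb E_pu$ is $4\sigma^2$-sub-Gaussian under $p$, by the Cauchy–Schwarz inequality. Since $\mathbb E_pe^u=1$, we get $-2\sigma^2\le\mathbb E_pu\le0$. With $t=\sigma\sqrt{8\ln N}\le B/2-2\sigma^2$,
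$$\mathbb E_p(|u|-B/2)_+\le\int_t^\infty2e^{-s^2/(8\sigma^2)}ds\le2\sqrt{2\pi}\,\sigma e^{-t^2/(8\sigma^2)}\le\frac{6\sigma}N.\qquad∎$$

### B.4 Proof of Corollary 1

Fix either label $y$, and let $p,p'$ be its probabilities under $\theta,\theta'$. Then $|p-p'|\le|u(x,y)|$. Since $1-p$ and $1-p'$ are at least $e^{-b}$,
$$J=(p-p')\Big(\ln\frac p{p'}-\ln\frac{1-p}{1-p'}\Big)\le(1+e^b)\,u(x,y)^2 .$$
Take $B=2b$, so that $\rho_B^2=2\mathrm{Var}_\nu(u)$. By Eq. (16),
$$\mathrm{BER}^{\log}(q)\le e^b\Big(\tfrac12V_B(q)+\mathbb E_{q\otimes q}(R(\theta)-R(\theta'))^2\Big).$$
The last expectation is at most
$$b\,\mathbb E_{q\otimes q}|R(\theta)-R(\theta')|\le2b\big(\Delta_\infty(q)/N+\sup|g|\big).$$
Apply Theorem 1(a) with $\beta=\infty$. The event in its proof includes $\sup|g|\le2U_N/\delta$. ∎

## C Proof of Corollary 2

**(a)** Comparing $\hat q$ with the point mass at an empirical minimizer gives $\Delta_\infty(\hat q)\le d\ln2/\beta$. Hoeffding's lemma and the maximal inequality for $2^{d+1}$ sub-Gaussian variables give $U_N\le b\sqrt{d/N}$. Apply Theorem 1(a) with the gap $\Delta_\infty$.

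**(b)** The function $\beta S$ is $A$-Lipschitz, with $A=\beta NL\le N^2$.

*The inference gap.* Let $\theta_0$ minimize $E(\theta)=\beta S(\theta)+|\theta|^2/2$. Moving $\theta_0$ slightly toward the origin shows that $|\theta_0|\le A$. Hence $W(w):=E(\theta_0+w)-E(\theta_0)$ is nonnegative and lies within $2A|w|$ of $|w|^2/2$. With $v=1/(1+4A^2)$,
$$W(w)\ge\big(|w|^2/4-4A^2\big)_+\ge v|w|^2/4-1,$$
so $\int e^{-W}dw\le e(4\pi/v)^{d/2}$. Under $\mathcal N(0,vI)$, the mean of $W$ is at most $2A\sqrt{vd}+vd/2\le\sqrt d+d/2$. Comparing $\hat q$ with $\mathcal N(\theta_0,vI)$ therefore gives
$$\mathrm{KL}(\hat q\|\Pi_\beta)\le\sqrt d+\frac d2-\frac d2\ln(2\pi ev)+1+\frac d2\ln\frac{4\pi}v\le d\big(3+\ln(1+4A^2)\big)=:K.$$
Thus $\Delta_\beta(\hat q)\le Cd\ln N/\beta$.

*Second moments.* Let $q$ be $\hat q$ or $\Pi_\beta$, and put $M^2=\mathbb E_q|\theta|^2$. Since $d\Pi_\beta/d\Pi$ is bounded, $\mathrm{KL}(q\|\Pi)$ is finite. The Donsker–Varadhan inequality gives $\mathrm{KL}(q\|\Pi)\ge M^2/4-d/2$. Also $\beta F\le\beta\mathbb E_\Pi S\le\beta S(0)+A\sqrt d$. Hence
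$$K\ge\beta\mathbb E_qS+\mathrm{KL}(q\|\Pi)-\beta F\ge M^2/4-AM-d/2-A\sqrt d .$$
This implies $M^2\le8(K+d+3A^2)\le CN^4$.

*Generalization.* Let $\eta=\sup_{|\theta|\le N^6}g(\theta)_+$. This ball has an $N^{-2}$-net of size at most $(3N^8)^d$. The function $g$ is $2L$-Lipschitz, and each $g(\theta)$ is $\sigma_\nu^2/N$-sub-Gaussian. Therefore
$$\mathbb E\eta\le\frac2N+C\sigma_\nu\sqrt{\frac{d\ln N}N}.$$
For every $\theta$, we have $g(\theta)\le\eta+2L|\theta|^2/N^6$. The second-moment bound then gives $G_\beta\le\mathbb E\eta+C/N$, and also
$$\hat q(g>\eta)\le\hat q(|\theta|>N^6)\le CN^{-8}.$$
Apply Theorem 1(b) with $\delta/2$, and bound $\eta$ by Markov's inequality. The term $CB^2N^{-8}$ is absorbed into $CB^2/\sqrt N$. ∎

## D Proof of Theorem 4

For the models of Section 5, Pinsker's inequality gives $\mathrm{BER}^{\log}\ge\mathrm{BER}^{(2)}/2$. It therefore suffices to bound $\mathrm{BER}^{(2)}$ from below, for each of the two training losses.

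### D.1 Two groups of independent predictors

We use a version of the random energy model (Derrida, 1981). Let $M=2^n$, let $X$ be uniform on $\{\pm1\}^{2M}$, and put $m_j(x)=x_j/2$. For weights $(q_j)$ on these predictors,
$$\mathrm{BER}^{(2)}(q)=\tfrac14\Big(1-\sum_jq_j^2\Big).\tag{17}$$
The losses are bounded, so $U_N\le C\sqrt{n/N}$.

The counts $W_j=\#\{i:X_{ij}=Y_i\}$ are independent $\mathrm{Bin}(N,1/2)$ variables. Up to a common constant, $S(j)$ equals $-2W_j$ for the squared loss and $-(\ln3)W_j$ for the log loss. Split the predictors into two groups of size $M$. Let $\Gamma$ be the absolute difference between the two group minima of $S$.

**Lemma 4.** *For all $t>0$, $\mathbb P(\Gamma\le t)\ge\frac18\min\{1,\frac t{72}\sqrt{n/N}\}$.*

*Proof.* Let $\mu^2=n/(2N)$. The Paley–Zygmund inequality gives
$$\mathbb P\big(e^{\mu(2W_1-N)}\ge\tfrac12\cosh^N\mu\big)\ge\tfrac14(1+\tanh^2\mu)^{-N}\ge\tfrac14e^{-n/2}\ge1/M .$$
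Since $\ln\cosh\mu\ge\mu^2/3$ and $n\ge10$, this event implies
$$2W_1-N\ge\frac{n/6-\ln2}{\mu}\ge\frac{\sqrt{nN}}9.$$

Let $s$ be the largest integer with $\mathbb P(W_1\ge s)\ge1/M$, and put $\alpha=\frac19\sqrt{n/N}$. Then $2s-N\ge\alpha N$. For $s\le j\le N$,
$$\frac{\mathbb P(W_1=j+1)}{\mathbb P(W_1=j)}=\frac{N-j}{j+1}\le\frac{N-s}s\le1-\alpha .$$

Let $W$ be the largest count in one group, and let $t_0=\lceil3/\alpha\rceil\le36\sqrt{N/n}$. Then $\mathbb P(W\ge s)\ge1-1/e$, and
$$\mathbb P(W>s+t_0)\le M\,\mathbb P(W_1\ge s+1)(1-\alpha)^{t_0}\le e^{-3}.$$
So $W\in[s,s+t_0]$ with probability at least $1/2$.

Cover this interval by at most $1+2t_0/t$ disjoint intervals of length $t/2$. By the Cauchy–Schwarz inequality, the two independent group maxima fall in the same one with probability at least $1/(4(1+2t_0/t))$. On that event, $\Gamma\le t$. ∎

### D.2 Proof of (a)

Take the uniform prior on the $2M$ predictors. Let $j$ be an empirical minimizer, and let $j'$ be the best predictor of the other group. Put
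$$q=(1-w)\delta_j+w\delta_{j'},\qquad w=\min\{1/2,t/\Gamma\}.$$
Then $\Delta_\infty(q)\le t$, and Eq. (17) gives $\mathrm{BER}^{(2)}(q)\ge w/4$.

For $\beta=1$ there are two cases. If $\Pi_1(j)>1/2$, the same $q$ has $\mathrm{KL}(q\|\Pi_1)\le\ln2+w\Gamma$, so $\Delta_1(q)\le3t$. Otherwise use $q=\Pi_1$, which has $\Delta_1(q)=1$ and $\mathrm{BER}^{(2)}(q)\ge1/8\ge w/4$.

By Lemma 4, $\Gamma\le576\,\delta\sqrt{N/n}$ with probability at least $\delta$. This gives the claim. ∎

### D.3 Proof of (b)

Write $\theta=(\theta^1,\theta^2,\omega)\in\{\pm1\}^n\times\{\pm1\}^n\times\{\pm1\}^{16n}$. If $\prod_i\omega_i=1$, the parameter selects the predictor of the first group indexed by $\theta^1$. Otherwise it selects the predictor of the second group indexed by $\theta^2$. VI minimizes $\mathbb E_qS+\mathrm{KL}(q\|\Pi)$ over product distributions.

Suppose that $\Gamma\le n$. Fix $\theta^1,\theta^2$ at the best indices of their groups, and leave $\omega$ uniform. This product distribution has objective at most
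$$\min S+n/2+2n\ln2<\min S+2n.$$

Now consider a product distribution with $|\mathbb E\prod_i\omega_i|\ge1/2$. It has $|\mathbb E\omega_i|\ge1/2$ for every $i$. By Pinsker's inequality, its divergence from $\Pi$ is at least $16n/8=2n$, so it is not optimal.

Thus every minimizer gives each group mass less than $3/4$, and Eq. (17) yields $\mathrm{BER}^{(2)}(\hat q)\ge1/16$. Lemma 4 with $t=n$ completes the proof. ∎

### D.4 Proof of (c)

Let $X$ be uniform on $[0,2\pi)$, and put $m_\theta(x)=\frac12\cos(\theta-x)$. By rotation invariance, $R$ is constant. Hence $S'''(\theta)$ is a sum of $N$ independent, bounded, centered variables. The function $S''$ is periodic and has a zero, so
$$\mathbb E\sup|S''|\le\int_0^{2\pi}\mathbb E|S'''(\theta)|\,d\theta\le C\sqrt N .$$

For $q=\mathcal N(\mu,v)$, objective (1) is proportional to $\beta\mathbb E_qS+(\mu^2+v-1-\ln v)/2$. Since $S$ is bounded, the minimum is attained at some $v\in(0,\infty)$. Differentiating in $v$ gives
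$$1/v=1+\beta\,\mathbb E_qS''.$$
By Markov's inequality, $v\ge1/(1+2C\beta\sqrt N)$ with probability at least $1/2$. Finally, $\mathbb E_q\cos(\theta-x)=e^{-v/2}\cos(\mu-x)$, so $\mathrm{BER}^{(2)}(q)=(1-e^{-v})/8\ge\min\{1,v\}/16$. ∎
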